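# How Deep Can a Signal Hide? A Cube Root Law for the Number of Stages of OCMT

Claude

*Autonomous unpublished manuscript*

**Abstract**

The One Covariate at a Time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran (2018) works in stages, because a signal can stay hidden until other covariates have been selected. With $k$ signals, the known bound on the number of stages is $k$. We determine the true worst case. Suppose that the correlation matrix of the signals and pseudo-signals has no eigenvalue below $\mu$, and that the standardised coefficients are within a factor $R$ of each other in absolute value. Then the largest possible number of stages is asymptotic to
$$\left[2k(1-\mu)/\mu\right]^{1/3}\left(2\sqrt2+\ln R\right)^{2/3},$$
whenever this quantity is $o(k)$ and $\mu$ is bounded away from one. The upper bound is non-asymptotic, and restricts neither the largest eigenvalue nor the number of pseudo-signals. For fixed $\mu$ and $R$ and Gaussian sampling, the procedure based on $t$-ratios obeys the same law, with the same constant, in samples large enough for the signals to be detected.

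**Keywords:** Hidden signals, one covariate at a time, multiple testing, stagewise selection, many signals

**JEL Classifications:** C52, C55

## 1 Introduction

This paper finds the number of stages that the OCMT procedure may need in order to uncover every signal of a linear regression model. OCMT was introduced by Chudik, Kapetanios and Pesaran (2018, hereafter CKP). At each stage it tests the remaining covariates separately, conditional on those already chosen, and admits all that are significant. A signal whose direct and indirect effects cancel is *hidden*, and has to wait for a later stage. Conditioning can expose one group of signals and leave another hidden, so that signals can lie at different depths. We ask how great this depth can be.

Proposition 1 of CKP shows that $k$ stages suffice for $k$ signals. This is all that is needed when $k$ is fixed, as in their analysis. When $k$ is large, it leaves open whether admitting covariates in batches has any guaranteed advantage over admitting them singly. The answer matters because each stage is another pass through the data and another family of tests.

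CKP expect few stages in practice, on the grounds that exact cancellation is rare. However, as Su et al. (2023) stress in their extension of OCMT to additive models, approximate cancellation is enough to hide a signal in a finite sample. Cancellation is also the main obstacle to marginal screening; see Fan and Lv (2008) and Genovese et al. (2012). The testing procedures of Kozbur (2020) and Kapetanios et al. (2026) admit one covariate per stage, and so need at least $k$ stages. Fewer iterations are known to suffice for batch methods in compressed sensing, but under random design or restricted isometry conditions that exclude strongly correlated groups of covariates (Needell and Tropp, 2009; Donoho et al., 2012). We are not aware of a bound for OCMT that is sublinear in $k$.

We show that the worst case is of order $k^{1/3}$, and we find its leading constant. Only two conditions are used, and both are standardised versions of conditions in CKP: a lower bound on the smallest eigenvalue, and a bound on the ratio of the coefficients. We also show that the bound $k$ has the right order only if the covariates are almost collinear or the coefficients are extremely unequal.

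The nearest result that we know of comes from numerical analysis. Building on Axelsson and Lindskog (1986), Spielman and Woo (2009) bound the number of conjugate gradient iterations by the cube root of a trace, times a logarithm. An analogous bound here would involve the number of pseudo-signals. Ours does not, has no factor $\ln k$ in its leading term, and is attained. Two other ideas have well known antecedents. Tracking the reciprocal of the residual variance is standard for greedy algorithms (DeVore and Temlyakov, 1996). Tridiagonal examples, such as Example 1 below, underlie the lower bounds for gradient methods (Nesterov, 2004, Section 2.1).

Section 2 sets up the problem and gives an example. Section 3 states the main results, first for the population and then for the sample. Section 4 considers signals with few strong factors, and Section 5 concludes. Proofs are in the Appendix, and the lemmas that they use are in the Theory Supplement.

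**Notations:** For positive sequences, $f=\ominus(g)$ means that $f/g$ is bounded above and away from zero, and $f\sim g$ that $f/g\to1$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm. $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semi-definite, and $I(\cdot)$ is the indicator function.

## 2 Hidden Signals and Their Depth

Consider the data generating process (DGP)
$$y_t=\alpha+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T. \tag{1}$$
There are $n$ covariates, all uncorrelated with $u_t$, and first and second moments do not depend on $t$. The first $k$ covariates are the *signals*. The next $k^*$ are the *pseudo-signals*, which may be correlated with the signals and with each other. Put $N=k+k^*$. The other $n-N$ covariates are *noise variables*, and are uncorrelated with the first $N$. An *approximating model* contains all signals and no noise variable. Since $t$-ratios are invariant to scale, we give every covariate unit variance.

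The population version of OCMT starts from $\mathcal S_{(0)}=\emptyset$. At stage $j$, let $r_j$ be the residual from the linear projection of $\sum_{i\le k}\beta_ix_{it}$ on a constant and the covariates in $\mathcal S_{(j-1)}$. The net impact coefficients and the new selected set are
$$\theta_{i,(j)}=\operatorname{Cov}(x_{it},r_j),\qquad \mathcal S_{(j)}=\mathcal S_{(j-1)}\cup\{i:\theta_{i,(j)}\neq0\}. \tag{2}$$
Under independent Gaussian sampling, these coefficients differ from those of CKP only by a positive degrees of freedom factor. Noise variables are never selected by (2).

We denote by $P_0$ the stage at which the last signal enters. From then on the residual is zero and nothing more is selected. Thus $P_0$ is the population number of stages of CKP. It depends only on the *design*, by which we mean the coefficients and the correlation matrix $\boldsymbol\Sigma$ of the first $N$ covariates.

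The following example shows that signals can be hidden at a polynomial depth, even when their coefficients are equal and $\boldsymbol\Sigma$ is far from singular.

**Example 1.** Let $0<\mu<1$, and arrange $k=Pm$ signals in $P$ groups of size $m\ge2$. Dropping the subscript $t$, let member $i$ of group $j$ be
$$x_{ji}=\xi_j-\xi_{j+1}+\varrho_j(e_{ji}-\bar e_j).$$
Here $\xi_1,\dots,\xi_P$ are normal with variance $(1-\mu)/2$, $\xi_{P+1}=0$, and the $e_{ji}$ are standard normal with group means $\bar e_j$. The $\xi_j$ and $e_{ji}$ are all independent. The constant $\varrho_j$ gives $x_{ji}$ unit variance, so that $\varrho_j^2\ge\mu$. With unit coefficients the sum telescopes, and $y=\alpha+m\xi_1+u$.

Groups $j+2,\dots,P$ are independent of $y$ and groups $1,\dots,j$ taken together. Hence $P_0\ge P$. Indeed, $P$ rounds are needed by *any* procedure that admits only covariates with a nonzero net impact, given some of those admitted in earlier rounds.

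The eigenvalues of $\boldsymbol\Sigma$ are the $\varrho_j^2$, together with $m(1-\mu)/2$ times those of the tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. The smallest eigenvalue of that matrix is $4\sin^2[\pi/(4P+2)]\ge4/(2P+1)^2$. Therefore $\boldsymbol\Sigma\succeq\mu\mathbf I$ once $2m(1-\mu)\ge\mu(2P+1)^2$. For fixed $\mu$ this allows $P=\ominus(k^{1/3})$.

## 3 The Cube Root Law

We work with the following assumptions.

**Assumption 1** *$\boldsymbol\Sigma\succeq\mu\mathbf I_N$ for some $0<\mu<1$.*

**Assumption 2** *For some $b>0$ and $R\ge1$, we have $b\le|\beta_i|\le Rb$ for $i=1,\dots,k$.*

**Assumption 3** *The vectors $(x_{1t},\dots,x_{nt},u_t)'$ are independent and identically distributed Gaussian, with $E(u_t)=0$ and $E(u_t^2)=\sigma^2>0$.*

Assumptions 1 and 2 correspond to Assumptions 1 and 6 of CKP, except that $k$ is not held fixed. They allow any number of common factors, and they allow weak signals. Assumption 3 is used only in Theorem 3.

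Let $\mathcal I_j$ be the set of signals selected at stage $j$, and define
$$h_j=\sum_{i\in\mathcal I_j}\beta_ix_{it},\qquad a_j=\sum_{i\in\mathcal I_j}\beta_i^2,\qquad M_j=\sum_{l\ge j}a_l,\qquad f_j=\operatorname{Var}(r_j). \tag{3}$$
The upper bounds rest on two inequalities for the residual variance $f_j$.

**Proposition 1** *Under Assumptions 1 and 2, each stage $j\le P_0$ selects a signal, and $f_j\ge\mu M_j$. Moreover, with the convention $1/f_0=0$,*
$$\frac1{f_{j+1}}-\frac1{f_{j-1}}\ge\frac{4}{\operatorname{Var}(h_j)},\qquad 1\le j<P_0. \tag{4}$$

By (4), a stage that exposes only a few signals forces a large rise in the reciprocal of the residual variance. To see informally why this gives a cube root, suppose that $k$ signals with unit coefficients are spread evenly over $P$ stages. Then $\operatorname{Var}(h_j)\le(k/P)^2$, so that $1/f_j$ is at least of order $P^3/k^2$ by the middle stage. At that point half of the signals are still missing, and $f_j\ge\mu k/2$. Hence $P^3=O(k/\mu)$.

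Optimising over the sizes of the groups and of their coefficients leads to
$$D(k,\mu,R)=\left[\frac{2k(1-\mu)}{\mu}\right]^{1/3}\left(2\sqrt2+\ln R\right)^{2/3},\qquad \bar P(k,\mu,R)=D(k,\mu,R)+\log_2(2kR^2). \tag{5}$$

**Theorem 1** *Consider the DGP (1) under Assumptions 1 and 2. For every $k\ge1$, and any numbers of pseudo-signals and noise variables,*
$$P_0\le\bar P(k,\mu,R).$$

For example, with $\mu=1/2$, one thousand signals of equal size are always uncovered within 36 stages.

The leading term cannot be improved. Let $P^{\max}(k,\mu,R)$ be the maximum of $P_0$ over all designs with $k$ signals that satisfy Assumptions 1 and 2.

**Theorem 2** *Let $k\to\infty$, and let $\mu$ and $R$ vary with $k$ subject to $\mu\le\bar\mu$, for a fixed $\bar\mu<1$.*

*(a) If $D(k,\mu,R)/k\to0$, then*
$$P^{\max}(k,\mu,R)\sim D(k,\mu,R).$$
*For every $\varepsilon_0>0$, there are Gaussian designs with $k^*=O(k)$ and $P_0\ge(1-\varepsilon_0)D(k,\mu,R)$ for all large $k$.*

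*(b) In all cases, $P^{\max}(k,\mu,R)=\ominus(\min\{k,D(k,\mu,R)\})$.*

**Remark 1** For coefficients of equal size, the worst case is asymptotic to $[16k(1-\mu)/\mu]^{1/3}$. By part (b), a number of stages proportional to $k$ is possible if and only if $(1+\ln R)^2/\mu$ is at least of order $k^2$. With comparable coefficients this requires $\mu=O(k^{-2})$. With fixed $\mu$ it requires coefficients whose ratio is exponential in $k$.

We now turn to the procedure as it is implemented. At stage $j$, OCMT regresses $y_t$ on a constant, the covariates already selected, and one candidate. The error variance is estimated by the mean squared residual. The candidate is selected if its absolute $t$-ratio exceeds
$$c_p(n,\delta)=\Phi^{-1}\left(1-\frac{p}{2cn^{\delta}}\right),$$
where $0<p<1$ and $c>0$ are fixed, and $\delta$ is replaced by $\delta^*$ after the first stage. A signal can now be hidden without exact cancellation, so Theorem 1 does not apply directly. The next result controls this effect for a given data set, without any distributional assumption.

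Rescale the first $N$ covariates to unit sample variance, and let $\hat\mu$ be the smallest eigenvalue of their sample correlation matrix. Let $\hat\beta_i$ be the slopes in the regression of $y_t$ on a constant and the signals, and put $\hat b=\min_i|\hat\beta_i|$ and $\hat R=\max_i|\hat\beta_i|/\hat b$. Let $\hat\sigma_k^2$ be the mean squared residual of this regression, and $\hat\sigma_N^2$ that of the regression on a constant and all $N$ covariates. With $\bar c$ the larger of the two critical values, define
$$\zeta=\frac{\bar c}{\sqrt T}\left(\sqrt{\frac{k}{\hat\mu}}+\frac{\hat\sigma_N}{\hat\mu\hat b}\right)+\left(\frac{\hat\sigma_k^2-\hat\sigma_N^2}{\hat\mu\hat b^2}\right)^{1/2}. \tag{6}$$

**Proposition 2** *Suppose that $\hat\mu,\hat b,\hat\sigma_N,\bar c>0$ and $\zeta<1/8$. Then OCMT, applied to the first $N$ covariates with the same critical values, selects all signals within $\bar P(k,\hat\mu,\hat R)/(1-8\zeta)$ stages.*

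**Theorem 3** *Consider a sequence of DGPs (1) satisfying Assumptions 1–3 with fixed $\mu$ and $R$. Let $\delta>1$ and $\delta^*>4/3$, and let $n,T\to\infty$ with*
$$\frac{k\ln n+k^*}{T}\to0,\qquad\frac{\sigma^2(\ln n+k^*)}{Tb^2}\to0. \tag{7}$$
*Fix $0<\varepsilon_0<1$, and write $\bar P=\bar P(k,\mu,R)$.*

*(a) With probability tending to one, the covariates selected in the first $\lfloor(1+\varepsilon_0)\bar P\rfloor$ stages form an approximating model.*

*(b) Given any $k,n,T$ with $k\to\infty$, $n/k\to\infty$ and $k\ln n/T\to0$, there is such a sequence of DGPs for which, with probability tending to one, some signal is still missing after $\lfloor(1-\varepsilon_0)\bar P\rfloor$ stages.*

**Remark 2** Theorem 3 puts no condition on the net impact coefficients, which can be arbitrarily close to the detection threshold at any stage. To first order, approximate cancellation therefore hides signals no deeper than exact cancellation. The exponent $4/3$ comes from counting tests: there are at most $n$ in each of $O(n^{1/3})$ stages. CKP use $\delta^*>2$ for fixed $k$, under much weaker distributional assumptions.

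**Remark 3** The term $k\ln n$ in (7) is the natural scale for OCMT. With $k$ independent signals of equal size, the first stage $t$-ratios have noncentrality at most of order $(T/k)^{1/2}$, whereas the critical value is of order $(\ln n)^{1/2}$.

## 4 Extension: Signals with Few Strong Factors

Example 1 uses a separate factor for each stage. Assumption 7 of CKP, which they use for their estimation results, allows only finitely many large eigenvalues. Under a condition of this kind the depth is logarithmic, and it is enough to impose it on the signals alone.

**Theorem 4** *Suppose that Assumptions 1 and 2 hold, and that at most $m_0$ eigenvalues of the $k\times k$ correlation matrix of the signals exceed $L>0$. Then, for any number of pseudo-signals,*
$$P_0\le2m_0+\left(\frac{L}{2\mu}\right)^{1/2}\left[1+\ln(kR^2)\right]+\log_2(2kR^2).$$

Thus, for fixed $\mu$ and $R$, a depth of order $k^{1/3}$ requires at least of order $k^{1/3}$ eigenvalues, each at least of order $k^{2/3}/\ln^2k$. Deep hiding needs many moderately strong factors, and cannot be produced by a few pervasive ones.

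The logarithmic order is attained. In Example 1, give group $j$ the size $4^{P-j}$, and let the *sum* of its members be $\xi_j-\xi_{j+1}$, where now $\operatorname{Var}(\xi_j)=4^{P-j}$. The group sums, divided by the square roots of the group sizes, have a tridiagonal covariance matrix with diagonal $(5/4,\dots,5/4,1)$ and off-diagonal entries $-1/2$. Unit variances require $\varrho_j^2\in[11/12,1]$ for $j<P$. All eigenvalues of $\boldsymbol\Sigma$ then lie in $[1/4,9/4]$, and yet $P_0\ge P=\log_4(3k+1)$.

## 5 Conclusion

A lower eigenvalue bound and comparable coefficients limit the depth of hidden signals to the cube root of their number. We have found the sharp constant in this law, and its dependence on collinearity and on the spread of the coefficients. The advantage of selecting covariates in batches therefore does not rest on cancellation being unlikely.

Some questions remain. The designs that attain the constant contain pseudo-signals. Without them, Example 1 shows that the order is still $k^{1/3}$ for fixed $\mu$ and $R$, but we have not determined the constant. Theorem 3 bounds the stage by which the signals are found, and does not exclude further pseudo-signals entering afterwards. Finally, Proposition 2 applies to any data, but we have verified its condition only under independent Gaussian sampling.

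## A Appendix

### A.1 Additional notations and definitions

Put
$$A=\frac{1-\mu}{\mu},\qquad\Lambda=4\sqrt2+2\ln R,\qquad\text{so that}\qquad D=(Ak/2)^{1/3}\Lambda^{2/3}.$$
Let $m_j=|\mathcal I_j|$. For residuals $r_j$ with squared norms $f_j>0$, write
$$H_j=1/f_j,\qquad q_j=r_j/f_j,\qquad\ddot q_j=2q_j-q_{j-1}-q_{j+1},$$
with $H_0=0$ and $q_0=0$. The inner product $\langle\cdot,\cdot\rangle$ is the population covariance, except in Section A.2.4, where it is the sample covariance. The associated norm is also written $\|\cdot\|$.

### A.2 Proofs of Propositions and Theorems

#### A.2.1 Proof of Proposition 1

The residual $r_j$ is a linear combination of the first $N$ covariates, in which each unselected signal has coefficient $\beta_i$. By Assumption 1, $f_j$ is at least $\mu$ times the sum of the squares of these coefficients. Also $f_j=\sum_{i\le k}\beta_i\theta_{i,(j)}$, and $\theta_{i,(j)}=0$ for covariates already selected. Hence each stage selects a signal as long as one is missing, and $f_j\ge\mu M_j$.

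For $l<j$ the members of $\mathcal I_l$ have been projected out of $r_j$. For $l>j$ they are hidden at stage $j$. In both cases $\langle h_l,r_j\rangle=0$. Since $\sum_l\langle h_l,r_j\rangle=f_j$, we obtain
$$\langle h_l,q_j\rangle=I(l=j). \tag{A.1}$$
Thus $\langle h_j,\ddot q_j\rangle=2$. By Lemma 1, $\|\ddot q_j\|^2=H_{j+1}-H_{j-1}$, and (4) follows from the Cauchy–Schwarz inequality. ∎

#### A.2.2 Proof of Theorem 1

The correlation matrix of the members of $\mathcal I_j$ has trace $m_j$ and no eigenvalue below $\mu$. Its largest eigenvalue is therefore at most $m_j-(m_j-1)\mu$, and so
$$\|h_j\|^2\le\mu(Am_j+1)a_j. \tag{A.2}$$
Put $U_j=\mu H_j$, which is nondecreasing in $j$. Proposition 1 gives $U_jM_j\le1$, and
$$(Am_j+1)a_j(U_{j+1}-U_{j-1})\ge4,\qquad j<P_0.$$
The result follows from Lemma 3(ii) with $\varkappa=1$. ∎

#### A.2.3 Proof of Theorem 2

*Part (a).* Since $A$ is bounded away from zero, $D=o(k)$ implies $\Lambda=o(k)$, and hence $\log_2(2kR^2)=o(D)$. Theorem 1 then gives the upper bound.

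For the lower bound, we first prescribe the sizes of the groups and the residual variances, and then use Lemma 4 to realise them. Fix $0<\varepsilon<1/2$. All orders below are uniform in the group and block indices, with constants that depend only on $\varepsilon$ and $\bar\mu$. Put
$$\lambda=(1-\varepsilon)k/\Lambda,\qquad\nu=(\lambda^2/A)^{1/3}.$$
Then $\nu=\ominus(k/D)$ and $\mu\le1/A$, so that
$$\nu\to\infty,\qquad\lambda\to\infty,\qquad\frac\nu\lambda=(A\lambda)^{-1/3}\to0,\qquad\frac{\mu\lambda}{\nu}\le\frac{\nu^2}{\lambda}=o(\nu). \tag{A.3}$$

*Step 1: the groups.* For $0<v<4\sqrt2$ define
$$s(v)=\min\{R^2,\max\{1,1/v\}\},\qquad w(v)=\max\{v^{-2},1/8\},$$
$$F(v)=v\ \text{ for }v\le2\sqrt2,\qquad F(v)=\frac{8}{4\sqrt2-v}\ \text{ for }v>2\sqrt2.$$
The functions $s$ and $w$ are those that give equality in Lemma 2. Direct calculation shows that
$$F'=wF^2\ge1,\qquad\int_0^{4\sqrt2}s\,dv=\int_0^{4\sqrt2}(ws)^{1/3}dv=\Lambda. \tag{A.4}$$
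On $[\varepsilon R^{-2},4\sqrt2-\varepsilon/2]$, the functions $vs(v)$, $v^2w(v)$ and $F(v)/v$ are bounded above and away from zero, and their logarithms are Lipschitz in $\ln v$. Both statements are uniform in $R$.

Group $j$ will contain $m_j$ signals with a common coefficient $b_j\in[1/R,1]$. Write $a_j=m_jb_j^2$ and $v_j=\lambda^{-1}\sum_{l\ge j}a_l$. We define the groups backwards, starting from $m_P=\lceil\varepsilon\lambda\rceil$ and $b_P=1/R$. As long as $v_{j+1}<4\sqrt2-\varepsilon$, set
$$b_j^2=\frac1{s(v_{j+1})},\qquad m_j=\left\lceil(1+\varepsilon)\nu\left(\frac{2s(v_{j+1})^2}{w(v_{j+1})}\right)^{1/3}\right\rceil. \tag{A.5}$$
Here $P$ is the number of groups produced, so that the last one constructed has index 1.

For $j<P$ we have $m_j=\ominus(\nu)$ and $v_j/v_{j+1}-1=\ominus(\nu/\lambda)=o(1)$. Hence $s$, $w$ and $F$ change by a factor $1+o(1)$ over each step, and we may omit their arguments. By (A.5),
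$$v_j-v_{j+1}=\frac{m_j}{\lambda s}\sim(1+\varepsilon)\left(\frac{A\lambda ws}{2}\right)^{-1/3}.$$
Summing over the steps and using (A.4) gives $\sum_jm_j\le(1+o(1))\lambda\Lambda<k$, and
$$P-1\sim\frac{(A\lambda/2)^{1/3}}{1+\varepsilon}\int_{v_P}^{v_1}(ws)^{1/3}dv.$$
The integral equals $\Lambda-3\varepsilon^{1/3}-\varepsilon/2+o(1)$, and $\Lambda\ge4\sqrt2$. Therefore
$$\liminf\frac PD\ge\frac{(1-\varepsilon)^{1/3}(1-\varepsilon^{1/3})}{1+\varepsilon}. \tag{A.6}$$

*Step 2: the residual variances.* Set $f_j=(1+\varepsilon)\mu\lambda F(v_j)$, $f_{P+1}=0$ and $d_j=f_j-f_{j+1}$. By (A.3) and (A.4), for all $j$,
$$d_j\ge(1+\varepsilon)\mu a_j,\qquad f_j/a_j=O(\mu\lambda/\nu)=o(\nu). \tag{A.7}$$
The vectors $\mathbf g_j$ of Lemma 4 satisfy $\|\mathbf g_j\|^2=f_j^2a_j^{-1}(d_j^{-1}+d_{j-1}^{-1})$, where the last term is absent for $j=1$. For $j<P$, both $d_j$ and $d_{j-1}$ are asymptotic to $(1+\varepsilon)\mu wF^2a_j$. Using (A.5) and $\mu A=1-\mu$, we find
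$$\|\mathbf g_j\|^2\le(1+o(1))\frac{2(1+\varepsilon)\mu\lambda^2s^2}{wm_j^2}\le(1+o(1))\frac{(1-\mu)m_j}{(1+\varepsilon)^2},\qquad j<P. \tag{A.8}$$
For the last group, $f_P=d_P=(1+\varepsilon)\mu a_P$, so that
$$\|\mathbf g_P\|^2=(1+\varepsilon)\mu(1+f_P/d_{P-1})=O(\mu\lambda/\nu)=o(\nu). \tag{A.9}$$

*Step 3: the matrix $\mathbf K$.* Collect the groups into blocks $\mathcal B_0=\{P\}$ and
$$\mathcal B_i=\{j<P:(1+\varepsilon/2)^{i-1}\le v_{j+1}/v_P<(1+\varepsilon/2)^i\},\qquad i=1,\dots,J,$$
where $\mathcal B_J$ is the last nonempty block. Write $a(\mathcal B)=\sum_{j\in\mathcal B}a_j$, and similarly $d(\mathcal B)$. Since the relative steps tend to zero,
$$a(\mathcal B_i)\sim(\varepsilon/2)(1+\varepsilon/2)^{i-1}a_P,\qquad1\le i<J,$$
and for $i=J$ the right side is an asymptotic upper bound.

Let $\mathcal R_0=\mathcal B_0\cup\mathcal B_1$, and $\mathcal R_i=\mathcal B_{i+1}$ for $1\le i<J$. These sets partition $\{1,\dots,P\}$, and $a(\mathcal R_i)\le(1+\varepsilon/2+o(1))a(\mathcal B_i)$. Define
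$$K_{lj}=\frac{\sqrt{a_ld_j}}{d(\mathcal B_i)}\qquad\text{if }l\in\mathcal R_i\text{ and }j\in\mathcal B_i\text{ for some }0\le i<J,$$
and $K_{lj}=0$ otherwise. Then $\mathbf K$ is upper triangular, and $\sum_jK_{lj}\sqrt{d_j}=\sqrt{a_l}$. It consists of rank one blocks with disjoint rows and disjoint columns. By (A.7), for large $k$,
$$\mu\|\mathbf K\|^2=\max_{i<J}\frac{\mu a(\mathcal R_i)}{d(\mathcal B_i)}\le\frac{1+\varepsilon/2+o(1)}{1+\varepsilon}\le1-\frac\varepsilon4.$$

For $j\in\mathcal B_i$ with $i<J$, we have $d(\mathcal B_i)\ge\mu a(\mathcal B_i)=\ominus(f_j)$. The squared norm of column $j$ is therefore at most $d_j/[\mu d(\mathcal B_i)]=O[d_j/(\mu f_j)]$. The other columns are zero. Since $f_{j-1}\ge f_j$, it follows that
$$\mu\|\mathbf K\mathbf g_j\|^2=O(f_j/a_j)=o(\nu). \tag{A.10}$$

*Step 4: the covariates.* Apply Lemma 4 with $\gamma=\varepsilon/8$. By (A.8)–(A.10), the variables $X_j$ and $X_j^*$ that it provides satisfy, for large $k$,
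$$\operatorname{Var}(X_j)\le(1-\mu)m_j,\qquad\operatorname{Var}(X_j^*)\le(1-\mu)m^*,$$
for some integer $m^*=\ominus(\nu)$.

A variable $X$ with variance $V\le(1-\mu)m$, where $m\ge2$, can be split into $m$ covariates with unit variance,
$$x_i=X/\sqrt m+\varrho(e_i-\bar e),\qquad\varrho^2=\frac{m-V}{m-1}\ge\mu,$$
using new independent standard normal variables $e_i$. Split $X_j$ into $m_j$ signals with coefficient $b_j$, and $X_j^*$ into $m^*$ pseudo-signals. The eigenvalues of the resulting correlation matrix are those of the matrix $\boldsymbol\Omega$ in Lemma 4, together with the numbers $\varrho^2$. Assumptions 1 and 2 therefore hold, and $k^*=Pm^*=O(k)$.

The signals contribute $\sum_j\sqrt{a_j}X_j$ to $y_t$. The deviations $e_i-\bar e$ are independent of all the $X_j$ and $X_j^*$. By Lemma 4(i) and induction, stage $j$ selects exactly the covariates obtained from $X_j$ and $X_j^*$. Their net impacts at that stage are
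$$\frac{f_j}{\sqrt{a_jm_j}}\qquad\text{and}\qquad\frac{\omega f_j}{\sqrt{a_jm^*}}, \tag{A.11}$$
respectively. Finally, bring the number of signals up to $k$ by adding independent standard normal signals with unit coefficients. These enter at the first stage and change nothing else. Thus $P_0=P$, and part (a) follows from (A.6) by taking $\varepsilon$ small.

*Part (b).* We always have $P_0\le k$. If $D\le k$, then $\Lambda=O(k)$ and $\bar P=O(D)$. This proves the upper bound.

Suppose that $P^{\max}=o(\min\{k,D\})$ along a subsequence, and put
$$D'=\max\left\{D(k,\bar\mu,1),\ (P^{\max}\min\{k,D\})^{1/2}\right\}.$$
Then $D'\le D$ for large $k$, $D'=o(k)$ and $P^{\max}=o(D')$. By continuity, $D'=D(k,\mu',R')$ for some $\mu'\in[\mu,\bar\mu]$ and $R'\in[1,R]$. Part (a) gives $P^{\max}(k,\mu,R)\ge P^{\max}(k,\mu',R')\sim D'$, which is a contradiction. ∎

#### A.2.4 Proof of Proposition 2

Work with demeaned observation vectors. The projection of $\mathbf y$ on the first $N$ covariates is
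$$\tilde{\mathbf y}=\sum_{i\le k}\hat\beta_i\mathbf x_i+\tilde{\mathbf u},\qquad\|\tilde{\mathbf u}\|^2=\hat\sigma_k^2-\hat\sigma_N^2.$$
Let $r_j$ be the residual of $\tilde{\mathbf y}$ on the covariates selected before stage $j$, and $f_j=\|r_j\|^2$. The corresponding residual of $\mathbf y$ is $r_j+\mathbf y-\tilde{\mathbf y}$, with squared norm $f_j+\hat\sigma_N^2$. Define $h_j$ and $a_j$ as in (3), with $\hat\beta_i$ in place of $\beta_i$. Let $M_j$ be the sum of $\hat\beta_i^2$ over the signals missing at the start of stage $j$.

A $t$-ratio and the corresponding sample partial correlation $\hat\rho$ satisfy
$$t^2=T\hat\rho^2/(1-\hat\rho^2). \tag{A.12}$$
Hence any covariate that fails its test at stage $j$ has
$$|\langle\mathbf x_i,r_j\rangle|\le\bar c\,T^{-1/2}\left(\sqrt{f_j}+\hat\sigma_N\right).$$

Consider a stage $j$ at the start of which some signal is missing, so that $M_j\ge\hat b^2$. The eigenvalue argument of Section A.2.1 and the triangle inequality give
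$$\sqrt{f_j}\ge\sqrt{\hat\mu M_j}-\|\tilde{\mathbf u}\|\ge(1-\zeta)\sqrt{\hat\mu M_j}. \tag{A.13}$$
Let $\mathcal O_j$ be the set of signals still missing at the end of the stage. Then $\sum_{i\in\mathcal O_j}|\hat\beta_i|\le\min\{\sqrt{kM_j},M_j/\hat b\}$. Combining these bounds with (6),
$$\sum_{i\in\mathcal O_j}|\hat\beta_i\langle\mathbf x_i,q_j\rangle|+|\langle\tilde{\mathbf u},q_j\rangle|\le\frac{\bar c}{\sqrt T}\left(\sqrt{\frac{kM_j}{f_j}}+\frac{\hat\sigma_NM_j}{\hat bf_j}\right)+\frac{\|\tilde{\mathbf u}\|}{\sqrt{f_j}}\le\frac{\zeta}{(1-\zeta)^2}\le2\zeta. \tag{A.14}$$
Since $\langle\tilde{\mathbf y},q_j\rangle=1$, it follows that $\langle h_j,q_j\rangle\ge1-2\zeta>0$. Every such stage thus selects a signal, and the last signal enters at some stage $P\le k$.

For $j<P$ we have $\langle h_j,q_{j+1}\rangle=0$. Also $|\langle h_j,q_{j-1}\rangle|\le2\zeta$, by (A.14) at stage $j-1$, or trivially if $j=1$. Hence $\langle h_j,\ddot q_j\rangle\ge2(1-3\zeta)$, and Lemma 1 yields
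$$\|h_j\|^2(H_{j+1}-H_{j-1})\ge4(1-3\zeta)^2.$$
Put $U_j=(1-\zeta)^2\hat\mu H_j$. By (A.13) and the sample version of (A.2), Lemma 3(ii) applies with $\hat\mu$, $\hat R$ and $\varkappa=(1-3\zeta)^2(1-\zeta)^2\ge1-8\zeta$. ∎

#### A.2.5 Proof of Theorem 3

We use two standard inequalities. First, with probability at least $1-2e^{-v^2/2}$, all singular values of a $T'\times N$ standard Gaussian matrix with $T'\ge N$ lie within $\sqrt N+v$ of $\sqrt{T'}$ (Davidson and Szarek, 2001, Theorem II.13). Second, a coordinate of a uniformly distributed unit vector in $\mathbb R^{T'}$ exceeds $v$ in absolute value with probability at most $2e^{-T'v^2/2}$ (Ball, 1997, Lemma 2.2).

Call a test *null* if, conditionally on $\mathbf y$ and the conditioning variables, the residual vector of the candidate is spherically symmetric in the orthogonal complement of those variables and the constant. With at most $N=o(T)$ conditioning variables, this complement has dimension $T'\sim T$. We also have $c_p^2(n,\delta)\sim2\delta\ln n=o(T)$. By (A.12) and the second inequality, a null test rejects with probability at most
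$$n^{-\delta+o(1)}\ \text{ at the first stage},\qquad n^{-\delta^*+o(1)}\ \text{ at later stages}.$$
As $\bar P=O(n^{1/3})$, the total of these probabilities over $n$ candidates and $2\bar P$ stages is at most
$$n^{1-\delta+o(1)}+n^{4/3-\delta^*+o(1)}\to0. \tag{A.15}$$

*Part (a).* By the first inequality, the sample covariance matrix of the first $N$ covariates lies between $(1-o_p(1))\boldsymbol\Sigma$ and $(1+o_p(1))\boldsymbol\Sigma$. Their sample variances thus tend to one uniformly, and $\hat\mu\ge\mu-o_p(1)$.

Given the covariates, the least squares errors in the regression on the signals, before rescaling, are normal with variances at most $(1+o_p(1))\sigma^2/(\mu T)$. Their maximum absolute value is $O_p(\sigma\sqrt{\ln n/T})=o_p(b)$. Hence $\hat b\ge(1-o_p(1))b$ and $\hat R\le R+o_p(1)$. Moreover, $\hat\sigma_N=O_p(\sigma)$, and $T(\hat\sigma_k^2-\hat\sigma_N^2)/\sigma^2$ is chi-squared with $k^*$ degrees of freedom.

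It follows from (7) that $\zeta=o_p(1)$. Since $\bar P$ decreases in $\mu$ and increases in $R$, (5) also gives $\bar P(k,\hat\mu,\hat R)\le(1+o_p(1))\bar P$. By Proposition 2, with probability tending to one, OCMT restricted to the first $N$ covariates finds all signals within $\lfloor(1+\varepsilon_0)\bar P\rfloor$ stages.

The restricted run is a function of $(\mathbf y,\mathbf x_1,\dots,\mathbf x_N)$, which is independent of the noise variables. Each test of a noise variable, given a set selected by this run, is therefore null. By (A.15), with probability tending to one none of these tests rejects in the stages considered. On that event the restricted and unrestricted runs coincide in those stages.

*Part (b).* Take $\sigma=1$ and the design of Section A.2.3, with $\varepsilon$ so small that $P_0>(1-\varepsilon_0)\bar P$ for large $k$. Complete it with independent noise variables. Since $k^*=O(k)$ and $b=1/R$, condition (7) holds. It suffices to show that all tests along the population path, whose conditioning sets are nonrandom, agree with (2).

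If $\theta_{i,(j)}=0$, the test is null by normality, and (A.15) applies. For fixed $\mu$ and $R$, we have $f_j=\ominus(k)$, while $a_j$, $m_j$, $m^*$ and $\operatorname{Var}(y_t)$ are $O(k)$. By (A.11), the nonzero net impacts are bounded away from zero. The corresponding partial correlations thus satisfy $|\rho|\ge C_0k^{-1/2}$, for some $C_0>0$.

Each $\hat\rho$ is distributed as the uncentred sample correlation of $T'\sim T$ independent zero mean normal pairs with correlation $\rho$. Bernstein's inequality for the three sample second moments gives $|\hat\rho-\rho|=O(\sqrt{\ln n/T})$ with probability at least $1-n^{-2}$. There are at most $n$ such tests, and $\sqrt{\ln n/T}=o(k^{-1/2})$. By (A.12), all of them reject with probability tending to one. ∎

#### A.2.6 Proof of Theorem 4

Call a stage $j<P_0$ *exceptional* if $La_j(H_{j+1}-H_{j-1})<4$. Let $\mathcal E$ be the set of exceptional stages of a given parity. By Lemma 1 and (A.1), the $\ddot q_j$ with $j\in\mathcal E$ are orthogonal, and $\langle h_l,\ddot q_j\rangle=2I(l=j)$ for $l,j\in\mathcal E$. For numbers $z_j$ not all zero, Bessel's inequality gives
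$$\Big\|\sum_{j\in\mathcal E}z_jh_j\Big\|^2\ge\sum_{j\in\mathcal E}\frac{4z_j^2}{H_{j+1}-H_{j-1}}>L\sum_{j\in\mathcal E}z_j^2a_j.$$
The Rayleigh quotient of the correlation matrix of the signals thus exceeds $L$ on a subspace of dimension $|\mathcal E|$. Hence $|\mathcal E|\le m_0$, and at most $2m_0$ stages are exceptional.

Now use the notation of Lemma 3, with $P=P_0$ and $U_j=\mu H_j$. At most $\log_2(kR^2)$ stages $j<P$ lie outside $\mathcal G$. Every stage in $\mathcal G$ that is not exceptional satisfies $1\le(L/2\mu)^{1/2}(a_j\Delta_j)^{1/2}$.

Put $\ell=\ln(M_1/M_P)\le\ln(kR^2)$. By Lemma 3(i),
$$\int_{M_P}^{M_1}vw\,dv=M_PW(M_P)+\int_{M_P}^{M_1}W\,dv\le1+\ell.$$
The Cauchy–Schwarz inequality then gives
$$\sum_{j\in\mathcal G}(a_j\Delta_j)^{1/2}=\int_{M_P}^{M_1}w^{1/2}dv\le[\ell(1+\ell)]^{1/2}\le1+\ell.$$
Adding the three counts and the final stage proves the theorem. ∎

## Theory Supplement: Lemmas

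Lemma 1 describes the geometry of nested residuals. Lemma 2 solves the variational problem behind the constant in (5), and Lemma 3 reduces the counting of stages to that problem. Lemma 4 constructs a covariance matrix with a prescribed sequence of residual variances.

**Lemma 1** *Let $r_1,\dots,r_P$ be the nonzero residuals of a fixed vector on an increasing sequence of finite dimensional subspaces of an inner product space. In the notation of Section A.1, $\|\ddot q_j\|^2=H_{j+1}-H_{j-1}$ for $1\le j<P$, and $\langle\ddot q_i,\ddot q_j\rangle=0$ if $|i-j|\ge2$.*

**Proof.** For $i\le j$ we have $\langle r_i,r_j\rangle=f_j$, and so $\langle q_i,q_j\rangle=H_i$. This is the calculation behind the time inversion of Brownian motion. The increments $q_j-q_{j-1}$ are therefore orthogonal, with squared norms $H_j-H_{j-1}$. Both claims follow, since $\ddot q_j$ is the difference of two consecutive increments. ∎

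**Lemma 2** *Let $w\ge0$ and $s$ be measurable functions on $(0,M]$. Suppose that $W(v)=\int_v^Mw\le1/v$ for all $v$, that $0<s_0\le s\le R^2s_0$, and that $\int_0^Ms\le k$. Then*
$$\int_0^M(ws)^{1/3}dv\le k^{1/3}\Lambda^{2/3}.$$

**Proof.** Let $\lambda=k/(\Lambda s_0)$, and replace $w(v)$, $s(v)$ and $M$ by $\lambda^2w(\lambda v)$, $s(\lambda v)/s_0$ and $M/\lambda$. This preserves the condition on $W$, and divides the integral by $(k/\Lambda)^{1/3}$. We may thus assume that $1\le s\le R^2$ and $\int s\le\Lambda$, and must show that $\int(ws)^{1/3}\le\Lambda$.

Define the continuous nondecreasing function $\phi$ by the second column of the table below, and let
$$\psi(v)=\max_{1\le z\le R^2}\left\{2\sqrt{z/\phi(v)}-z\right\}.$$
The maximum is attained at the point of $[1,R^2]$ nearest to $1/\phi(v)$. This gives the remaining columns.

| Range of $v$ | $\phi(v)$ | $\psi(v)$ | $\int\phi'(v)v^{-1}dv$ | $\int\psi(v)\,dv$ |
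|---|---|---|---|---|
| $(0,R^{-2}]$ | $R^{2/3}v^{4/3}$ | $2R^{2/3}v^{-2/3}-R^2$ | $4$ | $5$ |
| $(R^{-2},1]$ | $v$ | $1/v$ | $2\ln R$ | $2\ln R$ |
| $(1,2\sqrt2]$ | $v^{4/3}$ | $2v^{-2/3}-1$ | $4\sqrt2-4$ | $4\sqrt2-5$ |
| $(2\sqrt2,\infty)$ | $4$ | $0$ | $0$ | $0$ |

Note that $\psi\ge0$, and that each of the last two columns sums to $\Lambda$. By the inequality between arithmetic and geometric means,
$$3(ws)^{1/3}\le\phi w+2\sqrt{s/\phi}\le\phi w+\psi+s.$$
Tonelli's theorem gives $\int_0^M\phi w=\int_0^M\phi'W\le\int_0^\infty\phi'(v)v^{-1}dv=\Lambda$. Hence $3\int(ws)^{1/3}\le3\Lambda$. ∎

**Lemma 3** *Let $m_1,\dots,m_P$ be positive integers with sum at most $k$. Let $b^2m_j\le a_j\le R^2b^2m_j$, where $b>0$, and put $M_j=\sum_{l\ge j}a_l$, with $M_{P+1}=0$. Let $0=U_0\le U_1\le\dots\le U_P$ satisfy $U_jM_j\le1$ for $1\le j\le P$. Define*
$$\Delta_j=(U_{j+1}-U_{j-1})/2,\qquad\mathcal G=\{j<P:M_{j+1}\ge M_j/2\}.$$
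*Let $w=\Delta_j/a_j$ on $(M_{j+1},M_j]$ for $j\in\mathcal G$, and $w=0$ elsewhere.*

*(i) $W(v)=\int_v^{M_1}w\le1/v$ for $0<v\le M_1$.*

*(ii) Let $0<\mu\le1$ and $0<\varkappa\le1$. If $(Am_j+1)a_j(U_{j+1}-U_{j-1})\ge4\varkappa$ for all $j<P$, then $\varkappa P\le\bar P(k,\mu,R)$.*

**Proof.** (i) Write $v=M_j-za_j$, with $0\le z<1$. By telescoping, $\sum_{l<j}\Delta_l\le(U_j+U_{j-1})/2$. If $j\notin\mathcal G$, then $W(v)\le U_j\le1/M_j\le1/v$. If $j\in\mathcal G$, then
$$W(v)\le\frac{U_j+U_{j-1}}2+z\Delta_j\le\left(1-\frac z2\right)U_j+\frac z2U_{j+1}\le\frac1{M_j}+\frac{za_j}{2M_jM_{j+1}}\le\frac1{M_j}+\frac{za_j}{M_j^2}\le\frac1v.$$

(ii) The hypothesis reads $\varkappa\le Am_ja_j\Delta_j/2+a_j\Delta_j/2$. The first term on the right either exceeds one or is at most its cube root. In both cases,
$$\varkappa\le(Am_ja_j\Delta_j/2)^{1/3}+a_j\Delta_j/2.$$
For $j\in\mathcal G$ we have $\Delta_j\le1/(2M_{j+1})\le1/M_j$, and so
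$$a_j\Delta_j/2\le a_j/M_j\le\log_2(M_j/M_{j+1}).$$
For the other $j<P$, we simply use $\varkappa\le1\le\log_2(M_j/M_{j+1})$. Summing, and noting that $M_1/M_P\le kR^2$,
$$\varkappa(P-1)\le(A/2)^{1/3}\sum_{j\in\mathcal G}(m_ja_j\Delta_j)^{1/3}+\log_2(kR^2).$$
Let $s=m_j/a_j$ on $(M_{j+1},M_j]$, for $j\le P$. The last sum equals $\int_0^{M_1}(ws)^{1/3}$, and $\int_0^{M_1}s\le k$. By part (i) and Lemma 2 with $s_0=(Rb)^{-2}$, the sum is at most $k^{1/3}\Lambda^{2/3}$. Adding $\varkappa\le1$ completes the proof. ∎

**Lemma 4** *Let $0<\mu<1$ and $0<\gamma<1/2$, and put $\omega=3/\sqrt\gamma$. Let $0<\mu a_j\le d_j$ for $j=1,\dots,P$, and put $f_j=\sum_{l\ge j}d_l$. Let $\mathbf G$ be the $P\times P$ matrix with rows $\mathbf g_l'$, whose nonzero entries are*
$$G_{ll}=\frac{f_l}{\sqrt{a_ld_l}},\qquad G_{l,l-1}=-\frac{f_l}{\sqrt{a_ld_{l-1}}}\quad(l\ge2).$$
*Suppose that $\mathbf K$ is upper triangular, that $\sum_jK_{lj}\sqrt{d_j}=\sqrt{a_l}$ for all $l$, and that $\mu\|\mathbf K\|^2\le1-2\gamma$. Then there is a zero mean Gaussian vector $(X_1,\dots,X_P,X_1^*,\dots,X_P^*)'$, with covariance matrix $\boldsymbol\Omega\succeq\mu\mathbf I$, that has the following properties.*

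*(i) The residual $r_j$ of $\sum_l\sqrt{a_l}X_l$ on $\{X_l,X_l^*:l<j\}$ has variance $f_j$, and*
$$\operatorname{Cov}(X_l,r_j)=\omega^{-1}\operatorname{Cov}(X_l^*,r_j)=f_ja_j^{-1/2}I(l=j).$$

*(ii) For a constant $C_\gamma$ that depends only on $\gamma$,*
$$\operatorname{Var}(X_l)\le(\|\mathbf g_l\|+1)^2+C_\gamma(1+\mu\|\mathbf K\mathbf g_l\|^2),\qquad\operatorname{Var}(X_l^*)\le C_\gamma(1+\|\mathbf g_l\|^2).$$

**Proof.** Let $\mathbf K_0$ have $(l,j)$ entry $\sqrt{a_ld_j}\,f_l^{-1}I(j\ge l)$. Like $\mathbf K$, it is upper triangular and maps $(\sqrt{d_j})$ to $(\sqrt{a_l})$. Also,
$$(\mathbf G'\mathbf K_0)_{ij}=\sqrt{d_j/d_i}\,[I(j\ge i)-I(j\ge i+1)]=I(i=j),$$
so that $\mathbf G'\mathbf K_0=\mathbf K_0\mathbf G'=\mathbf I$.

The weighted Hardy inequality (Copson, 1927), with the indices reversed, states that for real $z_j$,
$$\sum_ld_l\Big(f_l^{-1}\sum_{j\ge l}d_jz_j\Big)^2\le4\sum_jd_jz_j^2.$$
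Since $\mu a_l\le d_l$, this gives $\mu\|\mathbf K_0\|^2\le4$. Define the $2P\times P$ matrices
$$\bar{\mathbf K}=\begin{pmatrix}\mathbf K\\ \omega^{-1}(\mathbf K_0-\mathbf K)\end{pmatrix},\qquad\bar{\mathbf G}=\begin{pmatrix}\mathbf G\\ \omega\mathbf G\end{pmatrix}.$$
Then $\bar{\mathbf G}'\bar{\mathbf K}=\mathbf I$, and $\mu\|\bar{\mathbf K}\|^2\le1-2\gamma+9/\omega^2=1-\gamma$. Hence $\mathbf Q=\mathbf I-\mu\bar{\mathbf K}'\bar{\mathbf K}\succeq\gamma\mathbf I$. Set
$$\boldsymbol\Omega=\mu\mathbf I+(\bar{\mathbf G}-\mu\bar{\mathbf K})\mathbf Q^{-1}(\bar{\mathbf G}-\mu\bar{\mathbf K})'.$$
This is the block form of the symmetric rank one update used in quasi-Newton methods. Clearly $\boldsymbol\Omega\succeq\mu\mathbf I$. Since $(\bar{\mathbf G}-\mu\bar{\mathbf K})'\bar{\mathbf K}=\mathbf Q$, we also have $\boldsymbol\Omega\bar{\mathbf K}=\bar{\mathbf G}$.

(i) Let $\mathbf X$ be the Gaussian vector with this covariance matrix, and put $\boldsymbol\eta=\bar{\mathbf K}'\mathbf X$. Then $\operatorname{Cov}(\mathbf X,\boldsymbol\eta)=\bar{\mathbf G}$ and $\operatorname{Var}(\boldsymbol\eta)=\mathbf I$. By triangularity, $\eta_j$ is a combination of the $X_l$ and $X_l^*$ with $l\le j$. Moreover, $\sum_j\sqrt{d_j}\eta_j=\sum_l\sqrt{a_l}X_l$.

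Define $r_j=\sum_{i\ge j}\sqrt{d_i}\eta_i$, which has variance $f_j$. Then
$$\operatorname{Cov}(X_l,r_j)=\sum_{i\ge j}G_{li}\sqrt{d_i}=f_la_l^{-1/2}[I(l\ge j)-I(l-1\ge j)],$$
and $\operatorname{Cov}(X_l^*,r_j)$ is $\omega$ times this. In particular, $r_j$ is orthogonal to $\{X_l,X_l^*:l<j\}$, and it differs from $\sum_l\sqrt{a_l}X_l$ by an element of their span. It is therefore the stated residual.

(ii) Each row of $\mu\bar{\mathbf K}$ has norm at most one. Together with $\gamma^{-1}\mathbf I\succeq\mathbf Q^{-1}$, this gives the bound for $X_l^*$. For $X_l$ we use the sharper inequality $\mathbf I+\gamma^{-1}\mu\bar{\mathbf K}'\bar{\mathbf K}\succeq\mathbf Q^{-1}$, which yields
$$\operatorname{Var}(X_l)\le\mu+(\|\mathbf g_l\|+1)^2+\gamma^{-1}\left(\sqrt\mu\,\|\bar{\mathbf K}\mathbf g_l\|+1\right)^2.$$
Finally, $\mathbf K_0\mathbf g_l$ is a unit vector and $\omega\ge1$, so that $\|\bar{\mathbf K}\mathbf g_l\|\le2\|\mathbf K\mathbf g_l\|+1$. ∎
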